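# Optimal Selection of Direct Causes from Many Treatments by Local Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct causes of an outcome can be selected by scoring marginal structural models in a distribution reweighted to randomize every candidate treatment. The variance of these weights can grow exponentially in the number $k$ of candidates. We show that when only $s$ treatments affect the outcome, the required sample size grows only logarithmically in $k$. Covariates may respond to earlier treatments and share arbitrary unmeasured causes with the outcome. We propose a penalized score that reweights a few treatments at a time. For $k\ge 8s^3$, we prove that it is minimax optimal, up to universal constants, at every sample size and overlap level $\delta$. Finding all effects larger than a small $\Delta$, with no false selections, takes
$$n\asymp \frac{s\log k}{\Delta^2\,\{4\delta^2(1-\delta)\}^{s}}$$
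observations. The denominator improves to $\Delta^2\delta^s$ if every cause has an effect of at least $\Delta$. Causes with negligible average effects therefore impose an exponential cost, although we are not asked to find them.

## 1 Introduction

A marginal structural model (MSM) describes the mean outcome under a joint intervention on several treatments (Robins et al., 2000). Deciding which treatments belong in the model is the causal version of variable selection. Chen and Shpitser (2026) address this task with a reweighted Bayesian information criterion (rBIC), and they prove its consistency for a fixed number of candidates.

Variable selection matters most when candidates are numerous. In ordinary regression, a few relevant predictors can be found among $k$ with a sample size of order $\log k$. Reweighting appears to destroy this property. The weight has one factor per treatment, and if each propensity lies in $[\delta,1-\delta]$, its second moment can reach $\kappa^k$, where
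$$\kappa=\frac{1}{4\delta(1-\delta)}.$$
The factors of irrelevant treatments could be dropped if we knew which treatments those were. However, an irrelevant treatment may influence later treatments and so appear relevant, and the weights are what remove this association.

We determine the cost of resolving this circularity. For small $\Delta$, the optimal sample size is $s\log k/\Delta^2$ times the following factor.

| | Every cause has effect $\ge\Delta$ | Weak causes allowed |
|---|---|---|
| Unrestricted MSM | $\delta^{-s}$ | $\delta^{-s}\kappa^{s}$ |
| Linear MSM ($\kappa^s\ge2$) | between $\kappa^s/s$ and $\kappa^{s}$ | $\kappa^{2s}$ |

Sections 2 and 3 give examples and define the problem. Section 4 introduces the score, Section 5 establishes its optimality, and Section 6 examines its sparsity assumption and running time. Proofs are in the Appendix. Our contributions are:

- We give a score that satisfies an oracle inequality. It adapts to the number of causes and tolerates approximate sparsity and estimated weights (Theorem 1).
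- We determine the smallest effect that any method can select reliably, at every sample size (Theorem 2, the main result).
- We show that the extra cost disappears when all causes are strong (Theorem 3), and that assuming a linear MSM does not remove it (Theorem 4).

**Related work.** The absence of a direct effect is a Verma constraint (Robins, 1986; Verma and Pearl, 1990). Knowing that it holds can greatly improve efficiency (Liu et al., 2021). Omitting factors from a long product of weights is an established idea in off-policy evaluation (Guo et al., 2017; Shen et al., 2021). Hu and Wager (2023) obtain minimax rates for it under mixing, where the factors to keep are the most recent ones.

For MSMs, Seya et al. (2024) use partial weights and select the length of the relevant treatment history, and Schnitzer et al. (2024) simplify the treatment model. Kramer et al. (2026) study sparse estimation and minimax rates for high-dimensional treatments. To our knowledge, the sample size needed to locate an arbitrary small set of causes under treatment–covariate feedback has not been determined before.

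Several of our tools are standard. We use median-of-means estimation (see Bubeck et al., 2013), pairwise comparison of models in the manner of Goldenshluger and Lepski (2011), and Fano and chi-squared lower bounds (see Tsybakov, 2009). The function $\rho_s$ below expresses the usual tradeoff in truncating importance weights. Closely related quantities appear in Chatterjee and Diaconis (2018) and Ma et al. (2022).

## 2 Motivating Examples

**Example 1 (Critical Minutes of Surgery).** Chen and Shpitser (2026) consider kidney injury after cardiac surgery and compress minute-by-minute oxygen delivery into three summaries. Suppose instead that we ask which of 120 minutes matter. Delivery in each minute responds to recorded vital signs, which reflect earlier delivery and the patient's unmeasured condition. If $\delta=0.1$, the joint weight can have second moment $\kappa^{120}\approx10^{53}$. With two critical minutes and a linear MSM, the corresponding factor in our bound is $\kappa^4\approx60$.

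**Example 2 (Critical Years of Exposure).** An investigator wants to know in which years smoking affects a later disease. Smoking and disease have unmeasured common causes. Each year's smoking acts through that year's measured tar deposit, whose distribution depends only on observed variables. Frontdoor weights are available, but again there is one factor per year.

## 3 Problem Setup

We identify treatments with their indices in $[k]=\{1,\dots,k\}$, where $k\ge2$. For a binary vector $\mathbf a$, let $\mathbf a^j$ be $\mathbf a$ with coordinate $j$ flipped, and let $\oplus$ denote addition modulo 2. The symbols $\asymp$ and $\lesssim$ hide only universal constants.

**Background on the causal model.** Period $t$ produces covariates $L_t$, a treatment $A_t\in\{0,1\}$, and possibly a mediator $M_t$, in that order. The outcome $Y\in[0,1]$ comes last. Each variable is a function of earlier observed variables, an unobserved variable $\mathbf U$, and its own error. The errors and $\mathbf U$ are mutually independent. Covariates, mediators, and $\mathbf U$ may take values in any standard Borel spaces.

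Let $H_t$ be the observed history before $A_t$, and fix $\delta\in(0,1/2]$. Each treatment has one of two known types.

- *Backdoor.* The equation for $A_t$ does not involve $\mathbf U$, and $p(A_t=1\mid H_t)\in[\delta,1-\delta]$. Define
$$\omega_t(a)=\mathbb I(A_t=a)/p(a\mid H_t).$$
- *Frontdoor.* The treatment may depend on $\mathbf U$, but it enters only the equations for $M_t$ and for later treatments. The equation for $M_t$ does not involve $\mathbf U$, and the density ratio $p(\cdot\mid1,H_t)/p(\cdot\mid0,H_t)$ of $M_t$ lies in $[\frac{\delta}{1-\delta},\frac{1-\delta}{\delta}]$. Define
$$\omega_t(a)=p(M_t\mid a,H_t)/p(M_t\mid A_t,H_t).$$

**Background on weights.** The weight $\omega_t(a)$ sets treatment $t$ to $a$, and $\bar\omega_t=\{\omega_t(0)+\omega_t(1)\}/2$ randomizes it. Both have conditional mean one given the first $t-1$ periods. For either type,
$$0\le\omega_t(a)\le\frac1\delta,\qquad \frac1{2(1-\delta)}\le\bar\omega_t\le\frac1{2\delta}.\tag{1}$$

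**Goal of inference.** Let $Y(\mathbf a)$ be the potential outcome and $g(\mathbf a)=\mathbb E[Y(\mathbf a)]$ the MSM. The *effect* of treatment $j$ is
$$\Delta_j=\max_{\mathbf a}|g(\mathbf a)-g(\mathbf a^j)|.$$
The treatments that appear in the MSM form the set $\mathbf A^*=\{j:\Delta_j>0\}$.

We call $j$ a *cause* if $P\{Y(\mathbf a)\ne Y(\mathbf a^j)\}>0$ for some $\mathbf a$. Every cause has a directed path to $Y$ that avoids the other treatments. Every member of $\mathbf A^*$ is a cause, but a cause may help some individuals, harm others, and have no average effect.

**Definition 1 (Minimax Resolution).** A procedure receives $n$ IID observations and the conditional distributions that define the weights. It *succeeds at resolution $\Delta$* in a model if, with probability at least $3/4$, its output $\hat{\mathbf A}$ satisfies
$$\{j:\Delta_j\ge\Delta\}\subseteq\hat{\mathbf A}\subseteq\mathbf A^*.$$
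Let $\Delta^*$ be the infimum of the $\Delta\in(0,1]$ at which one procedure succeeds in every model with at most $s$ causes, with $\inf\emptyset=1$. Define $\Delta^\circ$ in the same way, using only models in which every cause has effect at least $\Delta$.

## 4 A Locally Reweighted Score

A *design* $d=(D,\mathbf a,R)$ consists of disjoint sets $D,R\subseteq[k]$ and values $\mathbf a\in\{0,1\}^D$. It fixes the treatments in $D$, randomizes those in $R$, and leaves the others to their usual mechanisms. Its *level* is $\ell(d)=\max(|D|,|R|,1)$. Its weight and mean are
$$W_d=\prod_{t\in D}\omega_t(a_t)\prod_{t\in R}\bar\omega_t,\qquad \mu_d=\mathbb E[W_dY].$$
For a function $f$ on $\{0,1\}^k$, let $\Pi_Df$ be its uniform average over the coordinates outside $D$. For $S\subseteq[k]$, set
$$g_S(\mathbf a)=g(\mathbf a_S,\mathbf 0),\qquad \beta(S)=\mathbb E\max_{\mathbf a}|Y(\mathbf a)-Y(\mathbf a_S,\mathbf 0)|.$$
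If $S$ contains all causes, then $\beta(S)=0$ and $g_S=g$.

**Proposition 1 (Only Causes Need Weights).** *If $D\cup R\supseteq S$, then $|\mu_d-\Pi_Dg_S(\mathbf a)|\le\beta(S)$.*

A proposed set of causes thus predicts the mean of every design that covers it. Two proposals of size $s$ can be compared on designs that cover both, and these need at most $2s$ factors.

To describe how accurately such means can be estimated, write $\mathbb E_p$ for expectation over $s$ independent Bernoulli$(p)$ bits, and define
$$\rho_s(m)=\max\Big\{\mathbb E_{1/2}[h]\;:\;h:\{0,1\}^s\to[0,1],\ \ \mathbb E_\delta[h^2]\le\frac1m\Big\},\qquad m_s=\frac{n\delta^s}{s\log k}.$$
The bits can be read as departures from usual care. Then $\rho_s(m)$ is the largest mean, under randomization, of a signal that $m$ observations of usual care can barely detect.

**Proposition 2 (Behavior of $\rho_s$).**

1. *$\rho_s(m)$ is nondecreasing in $s$, nonincreasing in $m$, and at least $\min(1,m^{-1/2})$. For $c\ge1$, $\rho_s(m/c^2)\le c\rho_s(m)$.*
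2. *$\rho_s(m)\le(\kappa^s/m)^{1/2}$, with equality if $m\ge\{(1-\delta)/\delta\}^s$.*
3. *Fix $\delta<1/2$ and let $s\to\infty$. Then $\rho_s(\kappa^{\alpha s})$ tends to $1$ if $\alpha<1/2$ and to $0$ if $\alpha>1/2$.*

We allow estimated weights, possibly fitted on the same data, provided that at the sample points
$$\exp(-\epsilon)\,\omega_t(a)\le\hat\omega_t(a)\le\exp(\epsilon)\,\omega_t(a).\tag{2}$$
For a design of level $\ell$, form $b_\ell=\lceil10\ell\log_2k\rceil$ disjoint blocks of $\lfloor n/b_\ell\rfloor$ observations. Let $\hat\mu_d$ be a median of the block averages of $\hat W_dY$, capped at one. If $n<b_\ell$, set $\hat\mu_d=0$.

**Definition 2 (Local Score).** Let $\lambda_\ell=192\rho_\ell(m_\ell)+2\ell\epsilon$. For a nonempty $B\subseteq[k]$ and a function $f$ of $\mathbf a_B$ with values in $[0,1]$, define
$$\gamma(B,f)=-\max_{d:\,D\cup R\supseteq B}\Big(|\hat\mu_d-\Pi_Df(\mathbf a)|-\lambda_{\ell(d)}\Big)_+-\lambda_{|B|}.$$
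Let $(\hat B,\hat g)$ maximize $\gamma$. At resolution $\Delta$, select the treatments whose effect in $\hat g$ is at least $\Delta/2$.

**Theorem 1 (Oracle Inequality).** *In every model of Section 3, with probability at least $1-1/(k-1)$, the following holds whenever (2) does:*
$$\|\hat g-g\|_\infty\le13\min_{S\neq\emptyset}\big\{\beta(S)+\lambda_{|S|}\big\}.$$

No bound on the number of causes is needed to compute the score. Errors in the weights accumulate in proportion to $|S|$ rather than $k$. If sets and levels are restricted to at most $\bar s$, the same bound holds with the minimum over $|S|\le\bar s$. Maximizing the score then takes $k^{O(\bar s)}$ linear programs of size $k^{O(\bar s)}$.

### 4.1 Algorithm for Selecting Strong Causes

When every cause has effect at least $\Delta$, competing proposals need not be compared. The causes can be found backward in time, and each discovery supplies a weight needed to test the earlier treatments.

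**Algorithm 1.** Given $s$ and $\Delta$, start with $\hat{\mathbf A}=\emptyset$. For $t=k,\dots,1$:

1. Consider all $D$ with $\hat{\mathbf A}\cup\{t\}\subseteq D\subseteq\hat{\mathbf A}\cup[t]$ and $|D|\le s$, and all $\mathbf a\in\{0,1\}^D$.
2. If $|\hat\mu_{(D,\mathbf a,\emptyset)}-\hat\mu_{(D,\mathbf a^t,\emptyset)}|\ge\Delta/2$ for one of them, add $t$ to $\hat{\mathbf A}$.

## 5 Minimax Sample Sizes

**Theorem 2 (Minimax Resolution).** *For all $n,s\ge1$, $k\ge8s^3$, and $\delta\in(0,1/2]$,*
$$\Delta^*\asymp\rho_s\!\left(\frac{n\delta^s}{s\log k}\right).$$
*The local score attains this rate. The lower bound holds with backdoor treatments and a binary outcome, even if the procedure may select causes outside $\mathbf A^*$.*

Proposition 2 converts this into sample sizes. For small $\Delta$, it is necessary and sufficient to have $n$ of order $(\kappa/\delta)^s\,s\log k/\Delta^2$. For fixed $\Delta<1/13$ and $\delta<1/2$, the requirement as $s$ grows is $n=(\sqrt\kappa/\delta)^{s+o(s)}\log k$.

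**Theorem 3 (Strong Causes).** *Under the same conditions,*
$$\Delta^\circ\asymp\min\Big\{1,\sqrt{\frac{s\log k}{n\delta^s}}\Big\},$$
*and Algorithm 1 attains this rate.*

**Example 1 (continued).** Suppose that patients who receive a rare combination of $s$ early treatments do better. The early treatments may be causes. Alternatively, they may only make a later measurement informative, so that $s$ later treatments are better matched to the patient. Those later treatments need have no average effect. In the hardest case, the two explanations are distinguished mainly by patients who receive the rare combination and then also receive unusual later care. This second rare event accounts for the gap between Theorems 2 and 3.

**Remark 1.** Suppose that no treatment has a directed path to another. Flipping a non-cause then leaves the mean of any design $(D,\mathbf a,\emptyset)$ unchanged. Testing all such contrasts with $|D|\le s$ finds the strong causes, and selects only causes, at the rate of Theorem 3. Theorem 2 shows that this guarantee becomes more expensive when treatments influence later treatments.

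The gap does not depend on interactions in the MSM. Let $\Delta^*_{\rm lin}$ and $\Delta^\circ_{\rm lin}$ be the resolutions of Definition 1 when $g(\mathbf a)=\theta_0+\sum_j\theta_ja_j$ is known to be linear.

**Theorem 4 (Linear MSMs).** *Let $k\ge8s^3$ and $\delta<1/2$. For all $n$ beyond a threshold depending on $(k,s,\delta)$,*
$$\kappa^s(\kappa^s-1)\frac{s\log k}{n}\lesssim(\Delta^*_{\rm lin})^2\lesssim\kappa^{2s}\frac{s\log k}{n},$$
$$\kappa^s\frac{\log k}{n}\lesssim(\Delta^\circ_{\rm lin})^2\lesssim\kappa^{s}\frac{s\log k}{n}.$$

For linear models, allowing weak causes therefore squares the factor $\kappa^s$ due to limited overlap.

## 6 Sparsity and Computation

Our results bound the number of causes in the whole population. It is not enough for the MSM to be sparse, even if each individual also has very few causes.

**Proposition 3 (Individual Sparsity Is Insufficient).** *Let $\delta<1/2$. Consider models in which each individual's outcome depends on at most one treatment, and the MSM is linear with at most one nonzero slope. Success in all such models at resolution $(1-2\delta)/4$ requires*
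$$n\ge\tfrac12\exp\{(1-2\delta)^2(k-1)/8\}.$$

A search over subsets also appears unavoidable. In the *sparse parity problem*, one observes uniform signs $x_2,\dots,x_k$ and a sign $y$. The task is to decide whether $\mathbb E[y\mid x]$ equals $0$ or equals $\eta\prod_{j\in T}x_j$ for an unknown set $T$ of size $s-1$, where $0<\eta<1$. The best known algorithms take time $k^{\Omega(s)}$ (see Valiant, 2015).

**Proposition 4 (Reduction from Sparse Parity).** *Let $\delta<1/2$. A procedure that succeeds at resolution $\eta\{(1-2\delta)/(2-2\delta)\}^{s-1}$ for linear MSMs with at most $s$ causes solves the sparse parity problem with the same sample size and $O(nk)$ additional operations.*

When treatments are independent fair coins, each slope is simply a difference of two means. The computational difficulty here is created by confounding.

## 7 Conclusion

A few direct causes can be selected from many confounded, sequentially assigned treatments with a sample size logarithmic in the number of candidates. The local score achieves the best possible resolution. Its cost includes weights for the true causes and weights for excluding a rival set of causes, and no method can avoid the second component.

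Several questions remain. Our results cover binary treatments with backdoor or frontdoor weights, and they do not extend directly to every graph in which the MSM is identified. The lower bounds assume $k\ge8s^3$. The constants are conservative, and we have not evaluated the score in simulations, so a data-driven penalty would be a useful next step.

# Appendix

Appendix A analyzes the weights and the score. Appendix B proves the minimax theorems, and Appendix C proves the results of Section 6. Throughout,
$$w(z)=\prod_{j=1}^s(2\delta)^{-z_j}\{2(1-\delta)\}^{-(1-z_j)},\qquad z\in\{0,1\}^s.$$
Thus $\mathbb E_{1/2}[h]=\mathbb E_\delta[wh]$ for every $h$. Also, $\mathbb E_\delta[w^2]=\mathbb E_{1/2}[w]=\kappa^s$ and $\max w=(2\delta)^{-s}$.

## A Proofs for the Local Score

### A.1 Proof of Proposition 1

Multiplying the joint law by $\prod_{t\in F}\omega_t(a_t)$ replaces one mechanism for each $t\in F$. A backdoor treatment is set to $a_t$. For a frontdoor treatment, $a_t$ replaces $A_t$ in the equation for $M_t$.

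In this modified model, let $\tilde A_t$ be the value of treatment $t$ that enters the equations of non-treatment variables. Then $\tilde{\mathbf A}_F=\mathbf a_F$. By induction along the ordering, every non-treatment variable equals its potential value at $\tilde{\mathbf A}$, computed from the same $\mathbf U$ and errors. Hence
$$\mathbb E\Big[Y\prod_{t\in F}\omega_t(a_t)\Big]=\mathbb E[Y(\tilde{\mathbf A})].\tag{3}$$
If $F\supseteq S$, the right side is within $\beta(S)$ of $g_S(\mathbf a)$. Take $F=D\cup R$ and average over $\mathbf a_R$. ∎

### A.2 Proof of Proposition 2

For part 1, a feasible $h$ stays feasible if we add an unused coordinate or decrease $m$. The constant $\min(1,m^{-1/2})$ is feasible. If $h$ is feasible for $m/c^2$, then $h/c$ is feasible for $m$.

The inequality in part 2 is Cauchy–Schwarz. Equality is attained by $h=w/(\kappa^sm)^{1/2}$, which is at most one under the stated condition.

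For part 3, the law of large numbers gives $s^{-1}\log w\to\frac12\log\kappa$ in $P_{1/2}$-probability. By Markov's inequality, $h=\mathbb I(w\ge m)$ is feasible, which proves the case $\alpha<1/2$. For any feasible $h$ and $\tau>0$, Cauchy–Schwarz gives
$$\mathbb E_{1/2}[h]\le P_{1/2}(w>\tau)+(\tau/m)^{1/2}.$$
For $\alpha>1/2$, take $\tau=\kappa^{\alpha's}$ with $1/2<\alpha'<\alpha$. ∎

### A.3 Accuracy of the Local Means

**Lemma 1 (Worst-Case Weights).** *For a design with $|R|\le s$, write $V=\prod_{t\in D}\omega_t(a_t)$ and $\bar V=\prod_{t\in R}\bar\omega_t$. For every convex $\phi$ on $(0,\infty)$,*
$$\mathbb E[V\phi(\bar V)]\le\mathbb E_\delta[\phi(w)].$$

*Proof.* Let $\omega^\circ$ equal $1/(2\delta)$ with probability $\delta$ and $1/\{2(1-\delta)\}$ otherwise. It has mean one and is supported on the endpoints of the second interval in (1). A convex function lies below its chord, so for every $x>0$,
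$$\mathbb E[\phi(x\bar\omega_t)\mid\text{first }t-1\text{ periods}]\le\mathbb E[\phi(x\omega^\circ)].$$
The right side is again convex in $x$.

Now process $D\cup R$ from its last index to its first. A factor in $D$ integrates to one, and a factor in $R$ is replaced by an independent copy of $\omega^\circ$. Adding $s-|R|$ further copies can only increase the expectation, by Jensen's inequality. The product of $s$ copies has the law of $w$ under $P_\delta$. ∎

**Lemma 2 (One Block).** *Let $d$ have level at most $s$, and let $\bar Z$ average $N$ independent copies of $W_dY$. Then*
$$\mathbb E|\bar Z-\mu_d|\le4\rho_s(N\delta^s).$$
*If $R=\emptyset$, the left side is also at most $(N\delta^s)^{-1/2}$.*

*Proof.* Put $m=N\delta^s$. The second claim follows from $\mathbb E[V^2]\le\delta^{-s}\mathbb E[V]=\delta^{-s}$.

For the first, let $Q(\tau)=\mathbb E_\delta[w\min(w,\tau)]$. The ratio $Q(\tau)/\tau^2$ is continuous and runs from $\infty$ to $0$, so choose $\tau$ with $Q/\tau^2=1/m$. The function $h=\min(w/\tau,1)$ satisfies $\mathbb E_\delta[h^2]\le Q/\tau^2$ and is therefore feasible. Thus
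$$(Q/m)^{1/2}=Q/\tau=\mathbb E_{1/2}[h]\le\rho_s(m).$$
Split $W_dY=Z_1+Z_2$, where $Z_1=V(\bar V-\tau)_+Y$ and $Z_2=V\min(\bar V,\tau)Y$. Lemma 1 gives $\mathbb E[Z_1]\le\mathbb E_\delta(w-\tau)_+\le Q/\tau$.

Next, let $\phi(x)=x^2$ for $x\le\tau$ and $\phi(x)=2\tau x-\tau^2$ otherwise. This function is convex, and $\min(x,\tau)^2\le\phi(x)\le2x\min(x,\tau)$. Since $V\le\delta^{-s}$, Lemma 1 gives $\mathbb E[Z_2^2]\le2\delta^{-s}Q$. Consequently,
$$\mathbb E|\bar Z-\mu_d|\le2\mathbb E[Z_1]+(\mathbb E[Z_2^2]/N)^{1/2}\le(2+\sqrt2)\rho_s(m).\qquad∎$$

**Lemma 3 (All Designs).** *With probability at least $1-1/(k-1)$, every design satisfies $|\hat\mu_d-\mu_d|\le\lambda_{\ell(d)}$ whenever (2) holds. On the same event, if $\epsilon=0$, every design with $R=\emptyset$ has error at most $48m_{\ell(d)}^{-1/2}$.*

*Proof.* Suppose that each of $b$ independent block averages has expected absolute error at most $r$. Each error exceeds $8r$ with probability at most $1/8$. Hence
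$$P(\text{the median has error}>8r)\le2^b8^{-b/2}=2^{-b/2}.\tag{4}$$
There are at most $(2k+1)^\ell(k+1)^\ell\le k^{4\ell}$ designs of level $\ell$, and $2^{-b_\ell/2}\le k^{-5\ell}$. Apply (4) to each design, using the true weights and the smaller applicable bound from Lemma 2. The total failure probability is at most $\sum_{\ell\ge1}k^{-\ell}=1/(k-1)$.

We have $b_\ell\le16\ell\log k$. If $n\ge b_\ell$, the block size $N$ therefore satisfies $N\delta^\ell\ge m_\ell/32$. Proposition 2 gives the bounds $192\rho_\ell(m_\ell)$ and $48m_\ell^{-1/2}$. Capping does not increase the error, because $\mu_d\in[0,1]$. If $n<b_\ell$, then $m_\ell<8$ and both bounds exceed one.

Finally, estimated weights change each block average, and hence the median, by a factor between $\exp(-2\ell\epsilon)$ and $\exp(2\ell\epsilon)$. The map $x\mapsto\min\{\exp(x),1\}$ is 1-Lipschitz, so the capped median changes by at most $2\ell\epsilon$. ∎

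### A.4 Proof of Theorem 1

Work on the event of Lemma 3. Fix a nonempty $S$ and put $r=\beta(S)+\lambda_{|S|}$. Proposition 1 gives $\gamma(S,g_S)\ge-r$, so $\gamma(\hat B,\hat g)\ge-r$. Both quantities subtracted in the latter score are therefore at most $r$.

Consider designs with $D\in\{\hat B,S\}$ and $R=(\hat B\cup S)\setminus D$. They cover both sets. Their level is at most $\max(|\hat B|,|S|)$, and $\lambda_\ell$ is nondecreasing, so $\lambda_{\ell(d)}\le r$. Thus $\hat\mu_d$ is within $2r$ of each of $\Pi_D\hat g(\mathbf a)$ and $\Pi_Dg_S(\mathbf a)$. The two choices of $D$ give
$$\|\hat g-\Pi_{\hat B}g_S\|_\infty\le4r,\qquad\|\Pi_S\hat g-g_S\|_\infty\le4r.$$
The function $\Pi_{\hat B}g_S$ depends only on coordinates in $S$. Applying $\Pi_S$ to the first inequality therefore gives $\|\Pi_S\hat g-\Pi_{\hat B}g_S\|_\infty\le4r$. The three bounds add to $\|\hat g-g_S\|_\infty\le12r$. Since $\|g_S-g\|_\infty\le\beta(S)$, the theorem follows. ∎

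## B Proofs of the Minimax Theorems

In the constructions below, an outcome *with probability $p$* means $Y=\mathbb I(\xi\le p)$ for an independent uniform error $\xi$. Models being compared always share their covariate and treatment mechanisms, so the supplied propensities do not distinguish them.

### B.1 Proof of Theorem 3

*Upper bound.* Let $S$ be the set of causes, and suppose that $\Delta>192m_s^{-1/2}$. On the event of Lemma 3, every contrast in Algorithm 1 has error below $\Delta/2$. Assume inductively that $\hat{\mathbf A}=S\setminus[t]$ when $t$ is examined.

If $t\in S$, the algorithm considers $D=S$. By Proposition 1, one of the contrasts has magnitude $\Delta_t\ge\Delta$, so $t$ is added.

If $t\notin S$, couple the modified models in (3) for $\mathbf a$ and $\mathbf a^t$ by using the same $\mathbf U$ and errors. They agree before period $t$. All later causes lie in $D$ and are fixed to the same values. Thus $\tilde{\mathbf A}_S$, and hence $Y$, agree. Every contrast is zero, so $t$ is not added.

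*Lower bound.* Let the treatments be independent Bernoulli$(\delta)$ variables. For each set $T$ of size $s$, let $P_T$ have outcome probability $\frac12+\Delta\prod_{j\in T}A_j$, where $\Delta=\min(1,m_s^{-1/2})/8$. Success requires the output $T$.

If $P_0$ has outcome probability $1/2$, then
$$n\,\mathrm{KL}(P_T\|P_0)\le4n\delta^s\Delta^2\le s\log k/16.$$
Since $k\ge8s^3$, we have $\log\binom ks\ge\frac23s\log k$ and $\binom ks\ge8$. Fano's inequality bounds the average probability of recovering $T$ by
$$\frac{s\log k/16+\log2}{\log\binom ks}\le\frac3{32}+\frac13<\frac34.\tag{5}$$
Hence $\Delta^\circ\ge\min(1,m_s^{-1/2})/8$. The same models give this bound for $\Delta^*$. ∎

### B.2 Proof Intuition for Theorem 2

The lower bound compares a model in which the first $s$ treatments are causes with models of the form
$$\mathbf A_{[s]}\to L\to\mathbf A_T\to Y,\qquad L\leftarrow U\to Y.$$
In the latter models, the early treatments determine whether $L$ reveals $U$, and the outcome depends on how well $\mathbf A_T$ matches $U$. Under a fixed intervention the mismatches are uniform, while under usual care they are Bernoulli$(\delta)$. The optimizer in $\rho_s$ turns this difference into an apparent direct effect. Leaving $T$ unknown supplies the factor $s\log k$, through the next lemma.

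**Lemma 4 (An Unknown Rival Set).** *Let $k\ge8s^3$, and let $T$ range over the subsets of $\{s+1,\dots,k\}$ of size $s$. Suppose that $P_*$ and all $P_T$ have a binary outcome and give the same law to the other observed variables $\mathbf X$. Suppose that*
$$P_*(Y=1\mid\mathbf X)=p\in[\tfrac14,\tfrac34],\qquad P_T(Y=1\mid\mathbf X)=p+G\,u(Z_T).$$
*Here $p,G,Z_{s+1},\dots,Z_k$ are functions of $\mathbf X$. The $Z_j$ are IID Bernoulli$(\delta)$ and independent of $(p,G)$, and $u$ is symmetric with $\mathbb E_\delta[u]=0$. If*
$$n\,\mathbb E[G^2]\,\mathbb E_\delta[u^2]\le s\log k/25,$$
*then no procedure selects treatment $1$ with probability at least $3/4$ under $P_*$ and at most $1/4$ under every $P_T$.*

*Proof.* Expand $u$ in products of the standardized bits. By symmetry, all products of degree $i$ have the same coefficient $c_i$. With $J=|T\cap T'|$, we obtain the covariance bound of Hoeffding (1948):
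$$0\le\mathbb E[u(Z_T)u(Z_{T'})]=\sum_{i\ge1}\binom Jic_i^2\le\frac Js\sum_{i\ge1}\binom sic_i^2=\frac Js\,\mathbb E_\delta[u^2].$$
Since $1/\{p(1-p)\}\le6$,
$$\mathbb E_*\Big[\frac{dP_T}{dP_*}\frac{dP_{T'}}{dP_*}\Big]=1+\mathbb E\Big[\frac{G^2}{p(1-p)}\Big]\mathbb E[u(Z_T)u(Z_{T'})]\le1+\frac{J\log k}{3n}.$$
Let $\bar P$ be the uniform mixture of the $P_T^n$, and draw $T,T'$ independently and uniformly. Any given $i$ elements lie in $T'$ with probability at most $\{s/(k-s)\}^i$. Expanding $\{1+(k^{1/3}-1)\}^J$ therefore gives
$$1+\chi^2(\bar P\|P_*^n)\le\mathbb E[k^{J/3}]\le\Big(1+\frac{sk^{1/3}}{k-s}\Big)^s\le\exp(2/7).$$
The last step uses $s^2\le k^{2/3}/4$ and $k-s\ge7k/8$. The total variation distance is at most $\frac12\{\exp(2/7)-1\}^{1/2}<1/2$, which proves the claim. ∎

### B.3 Proof of Theorem 2

*Upper bound.* Apply Theorem 1 with $\epsilon=0$ and a set of size $s$ containing all causes. With probability at least $6/7$, every effect is estimated to within $26\lambda_s$. Thresholding succeeds whenever $\Delta>52\lambda_s$, so $\Delta^*\lesssim\rho_s(m_s)$.

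*Lower bound.* Let $h$ attain $\rho=\rho_s(m_s)$. Averaging over permutations preserves its mean and its feasibility, so take $h$ symmetric. Put $\rho^\circ=\min(1,m_s^{-1/2})$. Then $\mathbb E_\delta[h]\le\rho^\circ\le\rho$.

Let $A_1,\dots,A_s$ be independent Bernoulli$(\delta)$ variables, and put $I=\prod_{j\le s}A_j$. Let $U,U'$ be independent, unobserved, uniform bit vectors indexed by $s+1,\dots,k$. The covariate in period $s+1$ is $L=U$ if $I=1$ and $L=U'$ otherwise. For $j>s$, let $A_j=L_j\oplus Z_j$, with independent Bernoulli$(\delta)$ errors $Z_j$. All treatments are of backdoor type. Define the outcome probabilities
$$P_*:\ \tfrac12+\Delta I,\quad\text{where }\Delta=\tfrac15(\rho-\mathbb E_\delta[h]),$$
$$P_T:\ \tfrac12+\tfrac15\{\rho-h(\mathbf A_T\oplus U_T)\}.$$
In $P_*$, the causes lie in $[s]$ and $\Delta_1=\Delta$. In $P_T$, the causes lie in $T$, so treatment 1 is not a cause.

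Now condition on the observed covariates and treatments in $P_T$. If $I=0$, then $U$ is still uniform, and the outcome probability is $1/2$. If $I=1$, then $\mathbf A_T\oplus U_T=Z_T$. In both cases the probability equals
$$\tfrac12+\Delta I-\tfrac15I\,\{h(Z_T)-\mathbb E_\delta[h]\}.$$
Lemma 4 applies with $G=-I/5$ and $u=h-\mathbb E_\delta[h]$, because
$$n\,\mathbb E[G^2]\,\mathbb E_\delta[u^2]\le\frac{n\delta^s}{25m_s}=\frac{s\log k}{25}.$$
Hence $\Delta^*\ge\Delta\ge(\rho-\rho^\circ)/5$. Section B.1 gives $\Delta^*\ge\rho^\circ/8$. Together these yield $\Delta^*\ge\rho/13$. Both arguments use only that the procedure selects all strong causes and no non-causes. ∎

### B.4 Proof of Theorem 4

*Upper bounds.* Let $S$ be the set of causes. For $j\in F\subseteq[k]$ with $|F|\le2s$, define
$$\nu(j,F)=\mathbb E\Big[\{\omega_j(1)-\omega_j(0)\}\,Y\prod_{t\in F\setminus\{j\}}\bar\omega_t\Big].$$
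Proposition 1 gives $\nu(j,F)=\theta_j$ when $F\supseteq S$. Since $|\omega_j(1)-\omega_j(0)|\le2\bar\omega_j$, Lemma 1, applied with $|F|$ in place of $s$, bounds the second moment of the integrand by $4\kappa^{|F|}$.

There are at most $k^{4s}$ pairs $(j,F)$. By (4), medians over $b_s$ blocks satisfy, simultaneously with probability at least $7/8$,
$$|\hat\nu(j,F)-\nu(j,F)|\le r_{|F|},\qquad r_i=96(\kappa^i s\log k/n)^{1/2}.$$
Choose a set $B$ of size at most $s$ and slopes $\hat\theta$ supported on $B$ to minimize the largest $|\hat\nu(j,F)-\hat\theta_j|$ over pairs with $F\supseteq B$. The true set and slopes achieve at most $r_{2s}$. Taking $F=B\cup S$ shows that $\|\hat\theta-\theta\|_\infty\le2r_{2s}$. Thresholding gives $\Delta^*_{\rm lin}\le4r_{2s}$.

If all causes are strong, run Algorithm 1 with $\hat\nu(t,D)$ as its contrast. As in Section B.1, $\nu(t,D)=0$ for $t\notin S$, while $\nu(t,S)=\theta_t$ for $t\in S$. Hence $\Delta^\circ_{\rm lin}\le2r_s$.

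*Lower bound for $\Delta^*_{\rm lin}$.* For $j\le s$, let the covariate $L_j$ be a fair bit and $A_j=L_j\oplus Z_j$, with independent Bernoulli$(\delta)$ errors $Z_j$. Put $X=2A_1-1$, $w_0=w(Z_{[s]})$, and $c=(2\delta)^s$, so that $cw_0\le1$.

Take $U,U'$ as in Section B.3, together with an independent unobserved fair sign $\sigma$. If $X=\sigma$, set the next covariate $L$ to $U$ with probability $cw_0$. In all other cases set it to $U'$. Generate the later treatments as in Section B.3. Define the outcome probabilities
$$P_*:\ \tfrac12+\eta(\kappa^s-1)Xw_0,$$
$$P_T:\ \tfrac12+\frac{2\eta}{c}\,\sigma\{\kappa^s-w(\mathbf A_T\oplus U_T)\},$$
where $w_0$ is evaluated at $\mathbf A_{[s]}\oplus L_{[s]}$, and
$$\eta^2=\frac{s\log k}{25n\kappa^s(\kappa^s-1)}.$$
For large $n$, all these probabilities lie in $[1/4,3/4]$. Each model has at most $s$ causes. The MSM of $P_T$ is constant. Under an intervention, $\mathbf a_{[s]}\oplus L_{[s]}$ is uniform, so the MSM of $P_*$ is linear with the single slope
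$$\theta_1=2\eta\kappa^s(\kappa^s-1)=\tfrac25\{\kappa^s(\kappa^s-1)s\log k/n\}^{1/2}.$$

The covariate $L$ is uniform whichever vector it copies. Given the observed covariates and treatments, it therefore copied $U$ with probability $cw_0/2$, and in that case $\sigma=X$. Otherwise, $U$ is uniform and independent of $\sigma$ and those observations. The observed outcome probability in $P_T$ is thus
$$\tfrac12+\eta Xw_0\{\kappa^s-w(Z_T)\}.$$
Lemma 4 applies with $G=-\eta Xw_0$ and $u=w-1$, since $\mathbb E[G^2]\,\mathbb E_\delta[u^2]=\eta^2\kappa^s(\kappa^s-1)$. Hence $\Delta^*_{\rm lin}\ge\theta_1$.

*Lower bound for $\Delta^\circ_{\rm lin}$.* Now let $L_j$ be a fair bit and $A_j=L_j\oplus Z_j$ for every $j\in[k]$. For each $T$ of size $s$, use the outcome probability
$$\tfrac12+\frac{\Delta}{2\kappa^s}\,w(\mathbf A_T\oplus L_T)\sum_{j\in T}(2A_j-1),\qquad\Delta=\tfrac14(\kappa^s\log k/n)^{1/2}.$$
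This is valid for large $n$. The causes are exactly $T$, and each has slope $\Delta$. The treatments are uniform and independent of the $Z_j$, so the KL divergence from the model with outcome probability $1/2$ is at most $s\Delta^2/\kappa^s=s\log k/(16n)$. Inequality (5) completes the proof. ∎

## C Proofs for Section 6

### C.1 Proof of Proposition 3

Code treatments as signs, let $A_1$ be fair, and put $q=\lceil(1-2\delta)(k-1)/2\rceil$. For $t\ge2$, let $U_t,U'_t$ be independent unobserved fair signs.

Call period $t\ge2$ *active* if $A_1=1$ and the partial sums of $A_2L_2,\dots,A_{t-1}L_{t-1}$ have not reached $q$. Set $L_t=U_t$ in active periods and $L_t=U'_t$ otherwise. Let $A_t=L_t$ with probability $1-\delta$, and $A_t=-L_t$ otherwise.

In the first model, $Y=(1+A_JU_J)/2$, where $J$ is an independent unobserved uniform index in $\{2,\dots,k\}$. Each individual responds to one treatment, and $g\equiv1/2$. In the second model, the outcome probability is $\frac12+\Delta\,\mathbb I(A_1=1)$, where $\Delta=q/\{2(k-1)\}\ge(1-2\delta)/4$.

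Given the covariates and treatments, $U_t$ remains a fair sign in every inactive period. The outcome probability in the first model is therefore
$$\frac12+\frac1{2(k-1)}\sum_{t\text{ active}}A_tL_t.$$
This agrees with the second model unless $A_1=1$ and the partial sums never reach $q$. The products $A_tL_t$ are independent signs with mean $1-2\delta$. By Hoeffding's inequality, that event has probability at most $\exp\{-(1-2\delta)^2(k-1)/8\}$.

The total variation distance between the two samples is at most $n$ times this quantity. Success in both models requires a distance of at least $1/2$. ∎

### C.2 Proof of Proposition 4

Let $v(z)=(z-\delta)/(1-\delta)$. Then $|v|\le1$ on $\{0,1\}$, and $v$ has mean zero under Bernoulli$(\delta)$. Given a parity observation $(x,y)$, independently draw bits $Z_j$ with
$$P(Z_j=z\mid x_j)=\delta^z(1-\delta)^{1-z}\{1+x_jv(z)\}.$$
Marginally, these bits are IID Bernoulli$(\delta)$. Given them, the $x_j$ are independent with means $v(Z_j)$.

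Draw independent fair bits $A_1,L_2,\dots,L_k$, and set $A_j=L_j\oplus Z_j$ and $Y=\{1+(2A_1-1)y\}/2$. Under the null, the result has the law of a backdoor model with no causes. Under the alternative, it has the law of the model with outcome probability
$$\tfrac12+\tfrac\eta2(2A_1-1)\prod_{j\in T}v(A_j\oplus L_j).$$
That model has at most $s$ causes. Its MSM is linear with the single slope $\theta_1=\eta\{(1-2\delta)/(2-2\delta)\}^{s-1}$. Checking whether treatment 1 is selected therefore solves the parity problem. ∎
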